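\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tr}{{\mathsf{T}}}
\newcommand{\norm}[1]{\|#1\|}

\title{Follow-The-Leader Learns Exactly When Fast Rates Are Possible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Follow-The-Leader (FTL) has linear regret in some online convex games and logarithmic regret in others. Its known adversarial guarantees rest on specific curvature hypotheses. We show that its worst-case regret $L_T$ is governed by the minimax regret $R_T$, with no such hypothesis. In every game with Lipschitz convex losses, FTL has sublinear regret if and only if some algorithm has regret $o(\sqrt T)$. When the losses span a finite-dimensional space, as in online linear optimization over any pair of compact sets, FTL has logarithmic regret whenever some algorithm does, and $L_T$ lies between $R_{TL_T}$ and $R_{T^2}$ up to logarithmic factors. The growth exponents $\beta$ of $R_T$ and $\gamma$ of $L_T$ therefore satisfy $\beta/(1-\beta)\le\gamma\le 2\beta$, and we show that every such pair occurs in the plane. For linear losses drawn from a convex set, we give a formula for $L_T$, up to logarithmic factors, and show that the opponent needs only two distinct moves to attain it. Finally, giving the past losses independent random weights makes FTL minimax optimal up to a logarithmic factor whenever the span is finite-dimensional, with no parameter to tune.
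\end{abstract}

\section{Introduction}

In an online convex game $(\ell,\Z,\F)$, a player and an opponent interact for $T$ rounds. In round $t$, the player picks $f_t\in\F$, the opponent then reveals $z_t\in\Z$, and the player pays $\ell(z_t,f_t)$. The regret is
\[
r_T=\sum_{t=1}^T\ell(z_t,f_t)-\min_{f\in\F}\sum_{t=1}^T\ell(z_t,f),
\]
and the value of the game is $R_T=\inf_{f_1}\sup_{z_1}\cdots\inf_{f_T}\sup_{z_T}r_T$. The simplest strategy is Follow-The-Leader (FTL), which plays
\[
f_t\in\argmin_{f\in\F}\sum_{s<t}\ell(z_s,f).
\]
We fix an arbitrary deterministic rule for breaking ties and write $L_T$ for the supremum of the regret of FTL over $\Z^T$. All our bounds, upper and lower, hold for every such rule.

Flajolet and Jaillet \cite{FJ} asked how $\ell$, $\Z$ and $\F$ jointly determine the learning rate. For linear losses they found two behaviors. If $\F$ is a polyhedron, then $R_T=\Omega(\sqrt T)$ unless the game is trivial. If $\F$ is sufficiently curved and $0\notin\conv(\Z)$, then $R_T=o(\sqrt T)$. Every one of their fast rates is obtained by FTL, although this strategy has linear regret in general. We ask whether that is a coincidence. Can a game admit a fast rate while FTL fails on it? When FTL does learn, how far is it from optimal? We answer both questions under the following assumption.

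\begin{assumption}
$\F\subset\R^{d_f}$ is convex and compact. The functions $\ell(z,\cdot)$ are convex, continuous, and not all constant. They are scaled so that $|\ell(z,f)-\ell(z,f')|\le1$ for all $z,f,f'$.
\end{assumption}

We call the game \emph{Lipschitz} if the functions $\ell(z,\cdot)$ have a common Lipschitz constant. Its \emph{rank} $d$ is the dimension of their linear span modulo constant functions.

\paragraph{Contributions.}
\begin{enumerate}
\item In every Lipschitz game and every game of finite rank, $L_T=o(T)$ if and only if $R_T=o(\sqrt T)$. In finite rank, $L_T=O(\log T)$ if and only if $R_T=O(\log T)$, and
\[
R_{\lceil TL_T\rceil}\ \lesssim\ 1+L_T\ \lesssim\ 1+R_{T^2},
\]
where $\lesssim$ hides a factor $\mathrm{poly}(d)\log T$ (Theorem \ref{thm-compare}).
\item The growth exponents $(\beta,\gamma)$ of $(R_T,L_T)$ in games of finite rank fill exactly the region $0\le\beta\le1/2$, $\beta/(1-\beta)\le\gamma\le2\beta$ (Theorem \ref{thm-region}). Thus FTL at most doubles the optimal exponent, and it never attains that exponent unless it is zero.
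\item For linear losses and convex $\Z$, an explicit one-round quantity $K_T$ determines $L_T$ up to a factor $\mathrm{poly}(d)\log^2T$. The lower bound is attained by sequences made of two moves (Theorems \ref{thm-two} and \ref{thm-ftl}).
\item FTL applied to randomly weighted losses has regret $O(d^{3/2}(1+R_T)\log T)$ in every game of rank $d$ (Theorem \ref{thm-weights} and Lemma \ref{lem-value}). It solves one offline problem per round and needs no knowledge of $\Z$, of $T$, or of any curvature parameter.
\end{enumerate}

\subsection{Applications}

\paragraph{Online linear optimization}
If $\ell(z,f)=z^\tr f$, the rank is at most $d_f$. After rescaling, our comparison of $L_T$ with $R_T$ applies to every bounded $\Z$. This includes the case left open in \cite{FJ}, where $0$ lies on the boundary of $\conv(\Z)$.

For example, suppose that there are $q\ge2$, $c>0$ and a vector $e$ such that
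\[
\mu^\tr(f-f_\mu)\ge c\norm{\mu}\norm{f-f_\mu}^q\quad(\mu\in\R^{d_f},\ f\in\F),
\qquad e^\tr z\ge\norm{z}^q\quad(z\in\Z),
\]
where $f_\mu$ minimizes $\mu^\tr f$ on $\F$. The first condition holds for $q$-uniformly convex sets \cite{KAP}. The second holds for compact $\Z$ with $0\notin\conv(\Z)$, but also for a Euclidean ball that has $0$ on its boundary. If $Z$ has mean $\mu$ and $X=Z^\tr(f-f_\mu)$, then
\[
(\E X^2)^{q/2}\le\E|X|^q\le\norm{e}\norm{\mu}\norm{f-f_\mu}^q\le(\norm{e}/c)\,\E X.
\]
The quantity $B_T$ of Definition \ref{def-moduli} is therefore $O(T^{(q-2)/(2q-2)})$. By Theorems \ref{thm-ftl} and \ref{thm-weights}, FTL has regret $O(T^{(q-2)/(q-1)}\log T)$ and its weighted version has regret $O(T^{(q-2)/(2q-2)}\log T)$. For $q=2$ both bounds are logarithmic.

\paragraph{Piecewise linear losses with finitely many scenarios}
The rank is at most $|\Z|$, whatever the loss. Our finite-rank results thus cover the zero-sum Stackelberg games of \cite{FJ}, with $d$ at most the number of attacker types. They also cover two-stage optimization with finitely many demand scenarios. The number of linear pieces does not enter the bounds.

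\paragraph{Prediction with a continuum of features}
Least squares on a bounded domain has rank $O(d_f^2)$. The hinge, absolute and logistic losses with bounded features generally have infinite rank. They are Lipschitz, so the characterization of sublinear regret applies to them.

\subsection{Related work}

FTL has logarithmic regret for suitably curved losses \cite{HAK} and for linear losses on strongly convex sets when the average loss vector stays away from zero \cite{FJ,HLGS}. Molinaro \cite{Mol} replaces the last condition by a sign condition. On $q$-uniformly convex sets, FTL has regret $O(T^{(q-2)/(q-1)})$ for $q>2$ \cite{FJ,KAP}, and Tsuchiya and Ito \cite{TI} obtain half this exponent with another algorithm against stochastic opponents. These results give sufficient conditions. The closest general result is due to Abernethy et al.\ \cite{AABR}, who study the minimal expected loss as a function of the distribution of $z$. They derive $R_T=O(\log T)$ from its uniform smoothness and $R_T=\Omega(\sqrt T)$ from suitable points of non-differentiability. This leaves out the games in between, and does not bound $L_T$ in terms of $R_T$. Universality theorems for regularized algorithms \cite{SST,GSJ} concern symmetric sets, where no rate below $\sqrt T$ is possible, and use a regularizer designed for the game.

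Our intermediate quantity $B_T$ is a finite-horizon form of the Bernstein condition \cite{BM}. Its relation to mixability and fast rates is developed by van Erven et al.\ \cite{EGMRW}. Lemma \ref{lem-value} and the first half of Lemma \ref{lem-lipschitz} are tools in that tradition, which we prove in the form that we need. We borrow the regret identity for FTL from \cite{HLGS} and the determinant argument from \cite{HAK}. Down-weighting vectors of large leverage is a device also used in \cite{HZZG}. Perturbing the leader is classical \cite{KV}, and random weights go back to the Bayesian bootstrap \cite{Rubin}. Van Erven, Kot{\l}owski and Warmuth \cite{EKW} showed that randomly dropping past losses gives a tuning-free algorithm for the experts problem. Our analysis of random weights combines the smoothing viewpoint of \cite{ALST} with a trace potential as in \cite{DHS}. Proofs are collected in the Appendix.

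\paragraph{Notations}
$C$ denotes an absolute constant whose value may change between occurrences. We write $\norm{\cdot}$ for the Euclidean norm and $x_+=\max(x,0)$. Logarithms are natural, $0/0=0$, and $R_0=0$.

\section{Lower bounds}

We compare $L_T$ with $R_T$ through two quantities that involve only one round of play.

\begin{definition}\label{def-moduli}
An excess loss is a random variable $X=\ell(Z,f)-\ell(Z,f^*)$, where $Z$ has a finitely supported distribution $p$ on $\Z$, $f^*$ minimizes $\E\,\ell(Z,\cdot)$ on $\F$, and $f\in\F$. In particular $|X|\le1$ and $\E X\ge0$. With suprema over all excess losses, define
\[
B_T=\sup_X\frac{\E X^2}{\E X+\sqrt{\E X^2/T}},
\qquad
K_T=\sup_X\ \E\left[\frac{X^2}{\E X+|X|/T}\right].
\]
\end{definition}

Clearly $B_T\le\sqrt T$ and $K_T\le T$. The $\Omega(\sqrt T)$ bounds of \cite{FJ} come from excess losses with $\E X=0$ and $\E X^2>0$, that is, from two decisions that are tied. The quantities $B_T$ and $K_T$ also account for near-ties. For $B_T$, a near-tie matters when the accumulated gap $T\,\E X$ is below the sampling noise $\sqrt{T\,\E X^2}$. For $K_T$, it matters when that gap is below the effect $|X|$ of a single move. The first kind is an obstacle for every algorithm.

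\begin{lemma}\label{lem-value}
In every game, $B_T\le130(1+R_T)$ for all $T$. Moreover,
\[
\sup_T B_T\le C\Big(1+\liminf_{T\to\infty}\frac{R_T}{\log T}\Big).
\]
\end{lemma}

FTL has a further weakness: its regret never decreases. An opponent can exploit a near-tie for a short time, steer the empirical distribution back to it at no cost, and start again. This gives a stronger bound.

\begin{theorem}\label{thm-reset}
Suppose that the game has rank $d<\infty$. For every $T$, every excess loss satisfies
\begin{equation}\label{eq-reset}
\E X^2\le Cd^2(1+L_T)\,(\E X+1/T).
\end{equation}
Consequently, for all $n$ and $T$,
\begin{equation}\label{eq-reset-B}
B_n\le Cd^2\max\Big\{1+L_T,\ \sqrt{n(1+L_T)/T}\Big\}.
\end{equation}
The same holds in every Lipschitz game, with $d_f$ in place of $d$.
\end{theorem}

The textbook sequence that defeats FTL alternates between two moves. When the opponent's set is convex, sequences with two moves capture all of $K_T$.

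\begin{theorem}\label{thm-two}
Suppose that $\ell(z,f)=z^\tr f$ and that $\Z$ is convex. Let $L_T^{(2)}\le L_T$ be the worst-case regret of FTL over sequences that contain at most two distinct moves. Then $K_T\le Cd\,(1+L_T^{(2)})$.
\end{theorem}

\section{Upper bounds}

One round moves the empirical distribution by about $1/T$, so FTL reacts to the geometry of the game at that scale. Sampling noise reaches the same scale only after $T^2$ rounds. This explains the horizon in the first bound below.

\begin{theorem}\label{thm-ftl}
Suppose that the game has rank $d<\infty$. For every $B\ge B_{T^2}$,
\begin{equation}\label{eq-ftl-B}
L_T\le B+4dB\log(1+T^2/B^2).
\end{equation}
Moreover,
\begin{equation}\label{eq-ftl-K}
L_T\le Cd\,K_T\log^2(2T/K_T).
\end{equation}
\end{theorem}

Together with Theorem \ref{thm-two}, this determines the regret of FTL in every linear game with convex $\Z$. For $T\ge2$,
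\[
\frac{K_T}{Cd}\ \le\ 1+L_T^{(2)}\ \le\ 1+L_T\ \le\ Cd\,(1+K_T)\log^2T.
\]

To replace $B_{T^2}$ by $B_T$, the player should blur the empirical distribution at the scale of its own sampling noise. Random weights do this automatically.

\begin{definition}
Let $W_1,W_2,\ldots$ be independent, with density $\sin^2(\pi w/2)$ on $[0,2]$. The weighted FTL strategy plays, with any measurable rule for breaking ties,
\[
f_t\in\argmin_{f\in\F}\sum_{s<t}W_s\,\ell(z_s,f).
\]
\end{definition}

\begin{theorem}\label{thm-weights}
Suppose that the game has rank $d<\infty$. For every $T$ and every sequence $z_1,\ldots,z_T$, the expected regret of weighted FTL is at most
\[
88\,d^{3/2}B_T\log(1+\sqrt T/B_T).
\]
The same bound holds for the deterministic strategy that plays $\E f_t$, and hence for $R_T$.
\end{theorem}

The bound is always $O(\sqrt T)$. By Lemma \ref{lem-value}, it is $o(\sqrt T)$ if $R_T=o(\sqrt T)$, it is $O(\log T)$ if $R_T=O(\log T)$, and it is at most $Cd^{3/2}(1+R_T)\log T$ for $T\ge2$.

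In infinite rank, two weaker estimates remain available.

\begin{lemma}\label{lem-lipschitz}
Consider a Lipschitz game and let $\bar B_T=\max(1,B_T)$. Then
\[
R_T=O\big(\bar B_T\log(3\sqrt T/\bar B_T)\big).
\]
Moreover, for every $\epsilon>0$ there is $N_\epsilon<\infty$ such that $L_T\le\epsilon T+N_\epsilon B_{T^2}$ for all $T$.
\end{lemma}

\section{Comparison with the value of the game}

Eliminating $B_T$ between the lower and upper bounds gives our main result.

\begin{theorem}\label{thm-compare}
If the game is Lipschitz or has finite rank, then
\[
L_T=o(T)\iff R_T=o(\sqrt T).
\]
If it has rank $d<\infty$, then
\[
L_T=O(\log T)\iff R_T=O(\log T),
\]
and, for every $T\ge2$,
\begin{equation}\label{eq-sandwich}
\frac{R_{\lceil TL_T\rceil}}{Cd^{7/2}\log T}\ \le\ 1+L_T\ \le\ Cd\,(1+R_{T^2})\log T.
\end{equation}
\end{theorem}

Neither horizon in \eqref{eq-sandwich} can be improved by a power of $T$. To state this, define the growth exponents
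\[
\beta=\limsup_{T\to\infty}\frac{\log(1+R_T)}{\log T},
\qquad
\gamma=\limsup_{T\to\infty}\frac{\log(1+L_T)}{\log T}.
\]

\begin{theorem}\label{thm-region}
Every game of finite rank satisfies $0\le\beta\le1/2$ and
\[
\frac{\beta}{1-\beta}\le\gamma\le2\beta.
\]
Conversely, every such pair $(\beta,\gamma)$ is attained by a linear game in $\R^2$ in which $\Z$ is a segment that does not contain $0$. The inequality $\gamma\ge\beta/(1-\beta)$ also holds in every Lipschitz game.
\end{theorem}

\paragraph{Remark about the rank}
We have not optimized the logarithmic factors, nor the power of $d$ on the left of \eqref{eq-sandwich}. On the right, the dependence on the rank is necessary. In infinite rank, the conclusion $L_T=o(T)$ cannot be strengthened to any fixed exponent below $1$.

\begin{lemma}\label{lem-rank}
For every $\epsilon>0$ there is a Lipschitz game with $R_T=O(\log T)$ and $L_T=\Omega(T^{1-\epsilon})$. Moreover, the factor $d$ on the right of \eqref{eq-sandwich} cannot be replaced by $d^{1-\epsilon}$.
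\end{lemma}

\begin{thebibliography}{99}
\bibitem{AABR} J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.
\bibitem{ALST} J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem{BM} P. Bartlett and S. Mendelson. Empirical minimization. \emph{Probability Theory and Related Fields}, 135, 2006.
\bibitem{DHS} J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
\bibitem{FJ} A. Flajolet and P. Jaillet. No-regret learnability for piecewise linear losses. arXiv:1411.5649, 2014.
\bibitem{GSJ} K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
\bibitem{HAK} E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
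\bibitem{HZZG} J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
\bibitem{HLGS} R. Huang, T. Lattimore, A. Gy\"orgy, and C. Szepesv\'ari. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040, 2017.
\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.
\bibitem{KAP} T. Kerdreux, A. d'Aspremont, and S. Pokutta. Projection-free optimization on uniformly convex sets. \emph{AISTATS}, 2021.
\bibitem{Mol} M. Molinaro. Curvature of feasible sets in offline and online optimization. arXiv:2002.03213, 2020.
\bibitem{Rubin} D. Rubin. The Bayesian bootstrap. \emph{Annals of Statistics}, 9, 1981.
\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. \emph{NIPS}, 2011.
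\bibitem{TI} T. Tsuchiya and S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. \emph{NeurIPS}, 2024.
\bibitem{EGMRW} T. van Erven, P. Gr\"unwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. \emph{JMLR}, 16, 2015.
\bibitem{EKW} T. van Erven, W. Kot{\l}owski, and M. Warmuth. Follow the leader with dropout perturbations. \emph{COLT}, 2014.
\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\section{Appendix: proofs}

\subsection{Preliminaries}

\paragraph{Coordinates.}
Fix $f_0\in\F$. Subtracting $\ell(z,f_0)$ from $\ell(z,\cdot)$ changes neither regrets nor leaders. In rank $d$, a basis of the span of the resulting functions identifies moves with vectors of $\R^d$ so that $\ell(z,f)=z^\tr f$. The image of $\F$ is compact, though possibly not convex, and the differences $f-f'$ span $\R^d$. By John's theorem we can choose coordinates in which the convex hull of these differences lies between the centered balls of radii $d^{-1/2}$ and $1$. Then $\norm{f-f'}\le1$ and $\norm z^2\le d$. By the arithmetic--geometric mean inequality, for $\epsilon>0$ and $\lambda_t\in[0,1]$,
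\begin{equation}\label{eq-det}
\log\det\Big(I+\frac1\epsilon\sum_{t\le T}\lambda_tz_tz_t^\tr\Big)\le d\log(1+T/\epsilon).
\end{equation}
In infinite rank we keep $z^\tr f$ as notation for $\ell(z,f)$, extended linearly to formal combinations of the opponent's moves, and $z^\tr(f-f')$ stands for $z^\tr f-z^\tr f'$.

\paragraph{The regret of FTL.}
Let $\Phi(s)=-\min_{f\in\F}s^\tr f$, which is convex and positively homogeneous. Let $G_s(f)=s^\tr f+\Phi(s)\ge0$ be the suboptimality of $f$ for $s$. Put $S_t=z_1+\cdots+z_t$ and, for the moves of FTL, $\Delta_t=f_t-f_{t+1}$ and $\rho_t=G_{S_t}(f_t)$. Since $S_{t-1}^\tr f_t=-\Phi(S_{t-1})$ and $S_{t-1}^\tr\Delta_t\le0$,
\begin{equation}\label{eq-identity}
\rho_t=z_t^\tr f_t+\Phi(S_t)-\Phi(S_{t-1}),\qquad
r_T=\sum_{t\le T}\rho_t,\qquad
0\le\rho_t=S_t^\tr\Delta_t\le z_t^\tr\Delta_t\le1.
\end{equation}

\paragraph{Second moments.}
For an excess loss we write $g=\E X$ and $\sigma^2=\E X^2$. If $B\ge B_n$, then $\sigma^2\le Bg+B\sigma/\sqrt n\le Bg+\sigma^2/2+B^2/(2n)$, so
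\begin{equation}\label{eq-bern}
\sigma^2\le2Bg+B^2/n.
\end{equation}
Take $p$ to be the empirical distribution of $z_1,\ldots,z_t$. If $f^*$ minimizes $S_t^\tr f$ and $\Delta=f-f^*$, this reads
\begin{equation}\label{eq-bern-emp}
\sum_{s\le t}(z_s^\tr\Delta)^2\le2B\,S_t^\tr\Delta+tB^2/n.
\end{equation}

\paragraph{Fluctuations.}
Let $Y=\sum_{i\le m}(g-X_i)$, where the $X_i$ are independent copies of $X$, and suppose that $v=\Var Y\ge4$. Then $\E Y^4\le3v^2+4v\le4v^2$. By H\"older's inequality,
\begin{equation}\label{eq-fluct}
\E Y_+=\tfrac12\E|Y|\ge\tfrac12v^{3/2}(\E Y^4)^{-1/2}\ge\sqrt v/4.
\end{equation}

\paragraph{Near-ties create curvature.}
Let $\phi:\R\to\R$ be convex, with second derivative the measure $\nu$. Suppose that $\phi$ has affine minorants $l_1,l_2$ with $l_1(x)=\phi(x)$ and $l_2(x)=\phi(x)-g$, whose slopes differ by at least $b>0$. Then
\begin{equation}\label{eq-kink}
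\nu([x-\omega,x+\omega])\ge b/2\qquad\text{whenever }\omega>0\text{ and }\omega\ge2g/b.
\end{equation}
Indeed, by symmetry we may assume that $l_2$ has the larger slope. Then
\[
\omega\,\nu([x,x+\omega])\ge(\phi-l_1)(x+\omega)\ge b\omega-g\ge b\omega/2.
\]

\subsection{Proof of Lemma \ref{lem-value}}

First, $R_T$ is nondecreasing. Indeed, the opponent can draw an additional move from the empirical distribution of the past. The regret against the current leader then does not decrease in expectation.

Fix an excess loss and let $b=\sigma^2/(g+\sigma/\sqrt T)$. For both claims we may assume that $b>130$. We have $g\le\sigma^2/b$ and $T\ge b^2/\sigma^2$. In particular $\Var X\ge\sigma^2/2$.

Let $m=\lceil b^2/(144\sigma^2)\rceil\le T$, and let the opponent play $m$ independent draws from $p$. No player has smaller expected loss than $f^*$, while the comparator can be the better of $f$ and $f^*$. By \eqref{eq-fluct},
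\[
R_T\ge R_m\ge\E Y_+-mg\ge\frac{b}{48\sqrt2}-\frac b{144}-\frac1b\ge\frac b{130}-1.
\]
This proves the first claim.

For the second claim, let $v=\Var X$ and $\omega=4/b$, so that $2g/v\le\omega\le1/12$. For $|\theta|\le3\omega$, let $p_\theta$ have density $1+\theta(X-g)\ge1/2$ with respect to $p$. Its mean $\mu_\theta$ is affine in $\theta$. Set $\phi(\theta)=\Phi(\mu_\theta)$. The minorants $-\mu_\theta^\tr f^*$ and $-\mu_\theta^\tr f$ differ by $g+\theta v$, so \eqref{eq-kink} gives $\nu([-\omega,\omega])\ge v/2$.

The opponent draws $\theta$ uniformly from $[-3\omega,3\omega]$ and then plays independent draws from $p_\theta$. Fix a player, and let $e_t(\theta)=\E_\theta G_{\mu_\theta}(f_t)$. Given $\theta$, the expected regret is at least $\sum_te_t(\theta)$. Consider $t$ large enough that $h=1/(4\sqrt{vt})\le\omega$, and let $|\theta|\le2\omega$. Bounding relative entropy by the $\chi^2$ divergence gives
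\[
\mathrm{KL}(p_{\theta+h}\,\|\,p_{\theta-h})\le8h^2v=1/(2t).
\]
By Pinsker's inequality, the two laws of the first $t-1$ moves are within total variation distance $1/2$. For every $f'\in\F$, the nonnegative numbers $G_{\mu_{\theta\pm h}}(f')$ have sum at least $\phi(\theta+h)+\phi(\theta-h)-2\phi(\theta)$. Therefore
\[
e_t(\theta+h)+e_t(\theta-h)\ge\tfrac12\big(\phi(\theta+h)+\phi(\theta-h)-2\phi(\theta)\big)=\tfrac12\int(h-|y-\theta|)_+\,d\nu(y).
\]
Integrating over $|\theta|\le2\omega$ yields
\[
2\int_{-3\omega}^{3\omega}e_t(\theta)\,d\theta\ge\tfrac12h^2\nu([-\omega,\omega])\ge\frac1{64t}.
\]
The average of $e_t$ is thus at least $1/(768\,\omega t)$. Summing over $t$ gives $\liminf_n R_n/\log n\ge b/3072$.

\subsection{Proof of Theorem \ref{thm-reset}}

We first reduce the support of $p$. In rank $d$, Carath\'eodory's theorem gives a distribution on at most $d+2$ of its atoms with the same mean of $(Z,X^2)$. This preserves $g$, $\sigma^2$, and the optimality of $f^*$. In a Lipschitz game, extend the losses to convex functions on $\R^{d_f}$. By optimality, there are subgradients $y(z)\in\partial\ell(z,f^*)$ such that $-\E\,y(Z)$ is normal to $\F$ at $f^*$. Preserving the mean of $(y(Z),X,X^2)$ has the same effect and requires at most $d_f+3$ atoms. In both cases, let $k$ be the number of atoms, let $p_1,\ldots,p_k>0$ be their masses, and let $\mu$ be their mean.

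Set $N=1/(g+1/T)$ and $\kappa=N\sigma^2$, so that $N\le T$ and $Ng\le1$. We must show that $\kappa\le Ck^2(1+L_T)$, and we may assume that $\kappa\ge1026k^2$. Then $g\le\sigma^2/\kappa$, so $\Var X\ge\sigma^2/2$. Moreover,
\[
m:=\lceil512k^2/\sigma^2\rceil\le513k^2/\sigma^2\le N/2.
\]

The opponent plays in cycles and keeps a real-valued clock $\tau$, initially $0$. At the start of a cycle, atom $i$ has been played exactly $\lfloor\tau p_i\rfloor$ times. The opponent first plays a block of $m$ independent draws from $p$, in which atom $i$ appears $M_i$ times. It then sets $\tau'=\tau+\sum_iM_i/p_i$. Since $\lfloor\tau'p_i\rfloor\ge\lfloor\tau p_i\rfloor+M_i$, it can play further atoms until the counts are $\lfloor\tau'p_i\rfloor$. This ends the cycle.

Call a cycle \emph{early} if it starts with $\tau\le N/2$. Its random block ends by round $\tau+m\le N\le T$. Condition on the past, and let $S$ and $S'$ be the sums of all moves before and after this block. By \eqref{eq-identity},
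\[
\sum_{t\in\text{block}}\rho_t=\sum_{t\in\text{block}}z_t^\tr(f_t-f^*)+G_{S'}(f^*)-G_S(f^*).
\]
The sum on the right has nonnegative expectation. For all $f'\in\F$ we have $|(S-\tau\mu)^\tr(f'-f^*)|\le k$. Hence $G_S(f^*)\le k$. With $Y$ as in \eqref{eq-fluct}, we also get
\[
G_{S'}(f^*)\ge\big(-S'^\tr(f-f^*)\big)_+\ge Y_+-(\tau+m)g-k\ge Y_+-1-k.
\]
Since $\Var Y\ge256k^2$, we have $\E Y_+\ge4k$. Each early cycle therefore contributes at least $k$ in conditional expectation.

The clock advances by $km$ per cycle on average. By Markov's inequality, cycle $j+1$ is early with probability at least $1/2$ for every $0\le j\le N/(4km)$. All the other rounds have $\rho_t\ge0$. Hence
\[
L_T\ge\frac k2\cdot\frac N{4km}\ge\frac\kappa{4104k^2},
\]
which proves \eqref{eq-reset}.

Write \eqref{eq-reset} as $\sigma^2\le\Lambda(g+1/T)$. If $g\ge1/T$, the ratio defining $B_n$ is at most $\sigma^2/g\le2\Lambda$. Otherwise it is at most $\sigma\sqrt n\le\sqrt{2\Lambda n/T}$. This proves \eqref{eq-reset-B}.

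\subsection{Proof of Theorem \ref{thm-two}}

Fix an excess loss. By Carath\'eodory's theorem, we may assume that $p$ has at most $d+2$ atoms, without changing its mean $\mu$ or the expectation that defines $K_T$. Let $z^+$ be the atom that contributes most to this expectation, let $\alpha$ be its mass, and let $a=|X(z^+)|$. It suffices to show that
\[
\kappa:=\frac{\alpha a^2}{g+a/T}\le C(1+L_T^{(2)}).
\]
We may assume that $\kappa\ge64$. Then $g\le a/2$ and $\alpha T\ge64$.

Let $x=\alpha/8$ and $z^-=(\mu-xz^+)/(1-x)$. This is a convex combination of the atoms, so $z^-\in\Z$. Put $\phi(y)=\Phi(yz^++(1-y)z^-)$. The affine minorants given by $f^*$ and $f$ differ by $g$ at $y=x$, and their slopes differ by $|X(z^+)-g|/(1-x)\ge a/2$. Apply \eqref{eq-kink} with
\[
\omega=\frac{4(g+a/T)}a=\frac{4\alpha a}\kappa\le\frac x2.
\]
It gives $\nu([x-\omega,x+\omega])\ge a/4$. Divide this interval into $\lceil8\omega T\rceil\le9\omega T$ equal closed pieces, each of length at most $1/(4T)$. One piece $J$ satisfies
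\[
\nu(J)\ge\frac a{36\,\omega T}=\frac\kappa{144\,\alpha T}.
\]
Its midpoint $y_0$ lies in $[\alpha/16,3/16]$.

Let $n_t$ be the number of times $z^+$ is played in the first $t$ rounds, and let $u_t=n_t-ty_0$. In round $t$, the opponent plays $z^+$ if $u_{t-1}<-1/8$ and $z^-$ otherwise. By induction $u_t\ge-1/8-y_0$ for all $t$. Hence $n_T\ge Ty_0-1/2\ge\alpha T/32$.

Consider a round $t\le T$ in which $z^+$ is played. Then $t\ge2$, $u_{t-1}<-1/8$, and $u_t\ge7/8-2y_0\ge1/2$. Every $y\in J$ satisfies $T|y-y_0|\le1/8$. Therefore $y>n_{t-1}/(t-1)$ and $n_t-ty\ge3/8$. The leader $f_t$ defines an affine minorant $l$ of $\phi$ that touches it at $n_{t-1}/(t-1)$, so
\[
\rho_t=t\,(\phi-l)(n_t/t)\ge\int_J(n_t-ty)\,d\nu(y)\ge\tfrac38\nu(J).
\]
Summing over these rounds gives $L_T^{(2)}\ge\frac38\cdot\frac{\alpha T}{32}\cdot\frac\kappa{144\alpha T}=\kappa/12288$.

\subsection{Proof of Theorem \ref{thm-ftl}}

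\paragraph{Proof of \eqref{eq-ftl-B}.}
Let $A_t=(B^2/T)I+\sum_{s\le t}z_sz_s^\tr$ and $w_t=z_t^\tr A_t^{-1}z_t$. We have
\[
w_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}},
\]
so \eqref{eq-det} gives $\sum_tw_t\le d\log(1+T^2/B^2)$. By \eqref{eq-identity}, the Cauchy--Schwarz inequality, and \eqref{eq-bern-emp} with $n=T^2$,
\[
\rho_t^2\le(z_t^\tr\Delta_t)^2\le w_t\,\Delta_t^\tr A_t\Delta_t\le w_t\,(2B\rho_t+2B^2/T).
\]
Thus either $\rho_t\le B/T$ or $\rho_t\le4Bw_t$. Summing over $t$ proves the claim.

\paragraph{Proof of \eqref{eq-ftl-K}.}
Write $K=K_T$ and $X_{s,t}=z_s^\tr\Delta_t$. The definition of $K$, applied to the empirical distribution at time $t\le T$, gives
\[
\sum_{s\le t}\frac{X_{s,t}^2}{\rho_t+|X_{s,t}|}\le K.
\]
Since $X_{t,t}\ge\rho_t$, the last term shows that $\rho_t\le2K$. For $u\ge\rho_t$ we have $\min(x^2,u^2)\le2ux^2/(\rho_t+|x|)$, so
\begin{equation}\label{eq-trunc}
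\sum_{s\le t}\min(X_{s,t}^2,u^2)\le2Ku\qquad(u\ge\rho_t).
\end{equation}

Fix $r>0$ such that $\mathcal T=\{t\le T:r<\rho_t\le2r\}$ is nonempty, and set $\theta=r/(5K)\le1$. For $t\in\mathcal T$, define recursively
\[
M_t=Kr\,I+\sum_{s\in\mathcal T,\ s<t}\lambda_sz_sz_s^\tr,
\qquad
\lambda_t=\frac\theta{z_t^\tr M_t^{-1}z_t}.
\]
We claim that $\lambda_t\le1$. Assume that this holds at the earlier rounds of $\mathcal T$, and let $Q=\Delta_t^\tr M_t\Delta_t$. For each earlier $s\in\mathcal T$, the Cauchy--Schwarz inequality gives $\lambda_sX_{s,t}^2\le\theta\,\Delta_t^\tr M_s\Delta_t\le\theta Q$. Hence, by \eqref{eq-trunc},
\[
Q\le Kr+\sum_{s\le t}\min(X_{s,t}^2,\theta Q)\le Kr+2K\max\{2r,\sqrt{\theta Q}\}.
\]
If $Q>5Kr$, then $Kr+4Kr<Q$ and $Kr+2K\sqrt{\theta Q}<3Q/5$, a contradiction. So $Q\le5Kr$, and
\[
z_t^\tr M_t^{-1}z_t\ge X_{t,t}^2/Q\ge r/(5K)=\theta.
\]
This proves the claim.

Each update multiplies the determinant by $1+\theta\ge e^{\theta/2}$. By \eqref{eq-det}, $|\mathcal T|\,\theta/2\le d\log(1+T/(Kr))$. Therefore
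\[
\sum_{t\in\mathcal T}\rho_t\le2r|\mathcal T|\le20\,dK\log\big(1+T/(Kr)\big).
\]
The rounds with $\rho_t\le K/T$ contribute at most $K$ in total. The others are covered by the values $r=2^iK/T<1$ with $i\ge0$. There are at most $\log_2(2T/K)$ such values, and each has $\log(1+T/(Kr))\le2\log(2T/K)$. This proves \eqref{eq-ftl-K}.

\subsection{Proof of Theorem \ref{thm-weights}}

Let $B=B_T$, $D=\sqrt{6d}\,B$, and $S_t^W=\sum_{s\le t}W_sz_s$. The weight $W_t$ has mean $1$ and is independent of $f_t$. Also $\Phi(S_T)\le\E\,\Phi(S_T^W)$ by Jensen's inequality. The telescoping identity in \eqref{eq-identity}, applied to the vectors $W_tz_t$, gives
\begin{equation}\label{eq-weighted}
\E\,r_T\le\E\Big[\sum_{t\le T}W_tz_t^\tr f_t+\Phi(S_T^W)\Big]=\sum_{t\le T}\E\,G_{S_t^W}(f_t).
\end{equation}
Terms with $z_t=0$ vanish. Fix $t$ with $z_t\ne0$, let $V$ be the span of $z_1,\ldots,z_t$, and let $A=A_t=\sum_{s\le t}z_sz_s^\tr$. We regard $A$ as a positive definite operator on $V$.

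\paragraph{Step 1: the regret of a round is bounded by a Hessian.}
Set $U_s=W_s$ for $s<t$ and $U_t=2W_t-1$. Each $U_s$ has mean $1$ and variance at most $4(1/3-2/\pi^2)<1$. Its density $q_s$ is continuously differentiable and compactly supported. Its score $\zeta_s=q_s'(U_s)/q_s(U_s)$ has mean $0$ and variance at most $\pi^2$. Moreover $q_t\ge1/4$ on $[0,2]$. Define
\[
\Psi(y)=\E\,\Phi\Big(y+\sum_{s\le t}U_sz_s\Big),\qquad y\in V.
\]
The map $a\mapsto\Psi(\sum_sa_sz_s)$ is the convolution of a convex Lipschitz function with a compactly supported $C^1$ density. Hence $\Psi$ is convex and $C^2$. Let $H\succeq0$ be its Hessian at $0$.

Given $W_1,\ldots,W_{t-1}$, let $\nu$ be the second derivative of $\phi(u)=\Phi(S_{t-1}^W+uz_t)$. The number $-z_t^\tr f_t$ is a subgradient of $\phi$ at $0$. Thus
\[
G_{S_t^W}(f_t)=\phi(W_t)-\phi(0)+W_tz_t^\tr f_t\le W_t\,\nu([0,2]),
\]
and consequently
\begin{equation}\label{eq-hessian}
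\E\,G_{S_t^W}(f_t)\le\E\,\nu([0,2])\le4\,\E\int q_t\,d\nu=4\,z_t^\tr Hz_t.
\end{equation}

\paragraph{Step 2: the perturbed leader stays close to the leader.}
Let $\tilde f$ minimize $(\sum_sU_sz_s)^\tr f$, and let $f^*$ minimize $S_t^\tr f$. Let $\Delta$ be the orthogonal projection of $\tilde f-f^*$ on $V$, and put $Q=\Delta^\tr A\Delta$. The variable $\xi=\norm{A^{-1/2}\sum_s(U_s-1)z_s}$ satisfies $\E\xi^2\le\sum_sz_s^\tr A^{-1}z_s\le d$. The optimality of $\tilde f$ gives $S_t^\tr\Delta\le\xi\sqrt Q$. By \eqref{eq-bern-emp} with $n=T$,
\[
Q\le2B\xi\sqrt Q+B^2\le Q/2+2B^2\xi^2+B^2.
\]
Hence $\E Q\le(4d+2)B^2\le D^2$. Since $\norm\Delta\le1$, we obtain
\begin{equation}\label{eq-local}
\E\,\Delta^\tr(A+D^2I)\Delta\le2D^2.
\end{equation}

\paragraph{Step 3: a bound on the Hessian.}
Almost surely, the partial derivatives of $u\mapsto\Phi(\sum_su_sz_s)$ at $U$ are $-z_s^\tr\tilde f$. We put the second derivative on the density and use $\E\zeta=0$. For $a\in\R^t$ and $y\in V$, this gives
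\[
\Big(\sum_sa_sz_s\Big)^\tr Hy=\E\big[(a^\tr\zeta)(y^\tr\tilde f)\big]=\E\big[(a^\tr\zeta)(y^\tr\Delta)\big].
\]
Take the supremum over unit vectors $a$. By the Cauchy--Schwarz inequality and \eqref{eq-local},
\[
\norm{A^{1/2}Hy}\le\pi\sqrt{\E(y^\tr\Delta)^2}\le\sqrt2\,\pi D\,\norm{(A+D^2I)^{-1/2}y}.
\]
So $A^{1/2}H(A+D^2I)^{1/2}$ has operator norm at most $\sqrt2\pi D$. It has the same eigenvalues as the symmetric operator $P^{1/2}HP^{1/2}$, where $P=(A(A+D^2I))^{1/2}$. Therefore $H\preceq\sqrt2\pi D\,P^{-1}$.

\paragraph{Step 4: summation.}
The function $\psi(\lambda)=2\arsinh(\sqrt\lambda/D)$ is concave and increasing, with $\psi(0)=0$ and $\psi'(\lambda)=(\lambda(\lambda+D^2))^{-1/2}$. Thus $P^{-1}=\psi'(A_t)$. The map $M\mapsto\trace\psi(M)$ is concave on positive semidefinite operators on $V$, so
\[
z_t^\tr\psi'(A_t)z_t\le\trace\psi(A_t)-\trace\psi(A_{t-1}).
\]
As $\psi(0)=0$, these traces may be taken over $\R^d$, and they telescope. Since $\trace A_T\le dT$, concavity gives $\trace\psi(A_T)\le d\,\psi(T)$. Combining this with \eqref{eq-weighted}, \eqref{eq-hessian}, and $\arsinh x\le\log(1+2x)$,
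\[
\E\,r_T\le8\sqrt2\,\pi dD\arsinh(\sqrt T/D)\le88\,d^{3/2}B\log(1+\sqrt T/B).
\]
Finally, the mean $\E f_t$, taken in the original convex set $\F$, depends only on $z_1,\ldots,z_{t-1}$. By convexity of the loss, playing it gives regret at most $\E\,r_T$ on every sequence.

\subsection{Proof of Lemma \ref{lem-lipschitz}}

Rescale $\F$ to have diameter at most $1$, and let $\Gamma$ be the Lipschitz constant. Put $B=\bar B_T$, $\delta=B/\sqrt T\le1$, and $\eta=1/(2B)$. Cover $\F$ by $N\le(3/\delta)^{d_f}$ balls of radius $\delta$. On the intersection of $\F$ with ball $i$, run online gradient descent \cite{Zin}. Its iterates $f_t^i$ have regret $O(\Gamma\delta\sqrt T)=O(\Gamma B)$ on that set.

We aggregate these $N$ strategies, following the passage from the Bernstein condition to mixability in \cite{EGMRW}. By \eqref{eq-bern}, every excess loss satisfies
\[
\E e^{-\eta X}\le1-\eta g+\eta^2\sigma^2\le1+1/(4T).
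\]
For a probability vector $(\pi_i)$, the function $h(z,f)=\sum_i\pi_ie^{\eta(\ell(z,f)-\ell(z,f_t^i))}$ is convex and continuous in $f$. For every finitely supported $p$, its expectation at $f=f^*$ is at most $1+1/(4T)$. By the minimax theorem and the compactness of $\F$, some $f_t\in\F$ satisfies $h(z,f_t)\le1+1/(4T)$ for all $z$.

Play this $f_t$, with $\pi_i$ proportional to $\exp(\eta\sum_{s<t}(\ell(z_s,f_s)-\ell(z_s,f_s^i)))$. The sum of these weights never exceeds $Ne^{1/4}$. The regret against each of the $N$ strategies is therefore at most $2B(\log N+1/4)$. This proves the first claim.

For the second claim, let $B=B_{T^2}\le T$. By the Arzel\`a--Ascoli theorem, the functions $\ell(z,\cdot)-\ell(z,f_0)$ can be partitioned into finitely many classes, say $N'$, of diameter at most $\epsilon/4$ in the uniform norm. Suppose that one class contains the moves of $j\ge1$ rounds with $\rho_s\ge\epsilon$, and let $t$ be the last of them. By \eqref{eq-identity}, $z_t^\tr\Delta_t\ge\epsilon$, so $z_s^\tr\Delta_t\ge\epsilon/2$ for each of the $j$ rounds. By \eqref{eq-bern-emp},
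\[
j\epsilon^2/4\le2B\rho_t+B^2/T\le3B.
\]
Since $\rho_s\le1$ in every round, $L_T\le\epsilon T+12N'B/\epsilon^2$.

\subsection{Proof of Theorem \ref{thm-compare}}

If $R_T=o(\sqrt T)$, then $B_{T^2}=o(T)$ by Lemma \ref{lem-value}. Hence $L_T=o(T)$, by \eqref{eq-ftl-B} in finite rank and by Lemma \ref{lem-lipschitz} in a Lipschitz game. Conversely, suppose that $L_T=o(T)$. Divide \eqref{eq-reset-B} by $\sqrt n$, let $n\to\infty$, and then let $T\to\infty$. This gives $B_n=o(\sqrt n)$. Hence $R_n=o(\sqrt n)$, by Theorem \ref{thm-weights} or Lemma \ref{lem-lipschitz}.

Now assume that the rank is finite. If $R_T=O(\log T)$, then $\sup_TB_T<\infty$ by Lemma \ref{lem-value}, and \eqref{eq-ftl-B} gives $L_T=O(\log T)$. The converse holds because $R_T\le L_T$.

The right inequality in \eqref{eq-sandwich} is \eqref{eq-ftl-B} with $B=130(1+R_{T^2})$. For the left one, let $n=\lceil TL_T\rceil$, which we may assume to be positive. Then $n\le T^2$ and $n\le T(1+L_T)$. By \eqref{eq-reset-B}, $B_n\le Cd^2(1+L_T)$. The bound of Theorem \ref{thm-weights} is increasing in $B_n$, so $R_n\le Cd^{7/2}(1+L_T)\log T$.

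\subsection{Proof of Theorem \ref{thm-region}}

Theorem \ref{thm-weights} gives $\beta\le1/2$, and \eqref{eq-sandwich} gives $\gamma\le2\beta$. For $\gamma'>\gamma$, take $T=\lceil n^{1/(1+\gamma')}\rceil$ in \eqref{eq-reset-B}. This yields $B_n=O(n^{\gamma'/(1+\gamma')})$. By Theorem \ref{thm-weights} or Lemma \ref{lem-lipschitz}, $\beta\le\gamma/(1+\gamma)$, which is the remaining inequality.

We now construct the examples. Write $b_T(X)$ and $k_T(X)$ for the expressions whose suprema define $B_T$ and $K_T$. Both are positively homogeneous. Both are also countably subadditive on variables with nonnegative mean. This follows from the triangle inequality, because $s^2/(g+cs)$ is increasing in $s\ge0$ and, by the Cauchy--Schwarz inequality,
\[
\frac{(\sum_is_i)^2}{\sum_i(g_i+cs_i)}\le\sum_i\frac{s_i^2}{g_i+cs_i}.
\]

\paragraph{A building block.}
For $0<w\le x\le1/4$, consider the loss $a(x-z)+wa^2/2$, where the player picks $a\in[0,1]$ and the opponent picks $z\in[0,1]$. An excess loss has the form $X=e(u-Z)$, with $e=a-a^*$ and $u=x+w(a+a^*)/2\in[x,2x]$. Let $y=\E Z$. Then $g=|e|\,|u-y|$, so $|e|y\le|e|u+g$. It follows that
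\[
\E|X|\le4x+g,\qquad\E X^2\le g^2+e^2y\le2g+2xe^2.
\]
Strong convexity gives $g\ge we^2/2$. Thus $b_T(X)$ and $k_T(X)$ are at most $\E X^2/g\le6x/w$. If $g\ge x$, they are also at most $4$. If $g<x$, then $b_T(X)\le\sqrt{T\,\E X^2}\le2\sqrt{Tx}$ and $k_T(X)\le T\,\E|X|\le5Tx$.

For a lower bound, let $Z$ be Bernoulli with mean $x$, so that $a^*=0$, and take $a=1$. Then $g=w/2$, and $|X|\ge1/2$ with probability at least $x$. Altogether, in this game,
\begin{equation}\label{eq-block}
\begin{aligned}
\tfrac14\min(x/w,\sqrt{Tx})&\le B_T\le4+6\min(x/w,\sqrt{Tx}),\\
\tfrac14\min(x/w,Tx)&\le K_T\le4+6\min(x/w,Tx).
\end{aligned}
\end{equation}

\paragraph{Superposition.}
Fix $(\beta,\gamma)$ in the region, with $\beta>0$. For $i\ge1$ let $M_i=2^i$ and
\[
x_i=\tfrac14M_i^{1/\beta-2/\gamma},\qquad
w_i=\tfrac14M_i^{-1/\gamma},\qquad
c_i=\frac1{2i^2}M_i^{1+1/\gamma-1/\beta}.
\]
The inequalities $\beta\le\gamma\le2\beta$ give $w_i\le x_i\le1/4$. The inequality $\gamma\ge\beta/(1-\beta)$ gives $\sum_ic_i\le1$. Consider the linear game with $\Z=\{1\}\times[0,1]$ and
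\[
\F=\conv\Big\{\Big(\sum_ic_i\big(a_ix_i+\tfrac12w_ia_i^2\big),\ -\sum_ic_ia_i\Big)\ :\ a\in[0,1]^{\mathbb N}\Big\}.
\]
This set is compact. At a generating point, the loss is the sum of the losses of the blocks $(x_i,w_i)$ with weights $c_i$. For every $p$, the minimizer is unique and is obtained by optimizing each $a_i$ separately. Hence every excess loss is a convex combination of variables $\sum_ic_iX_i$, where $X_i$ is an excess loss of block $i$. Each $c_iX_i$ is itself an excess loss.

By \eqref{eq-block} and subadditivity, $B_T$ lies between $\frac14\sup_i\alpha_i$ and $4+6\sum_i\alpha_i$, and $K_T$ lies between $\frac14\sup_i\alpha_i'$ and $4+6\sum_i\alpha_i'$, where
\[
\alpha_i=\frac{M_i}{2i^2}\min\Big\{1,\tfrac12\sqrt{TM_i^{-1/\beta}}\Big\},\qquad
\alpha_i'=\frac{M_i}{2i^2}\min\Big\{1,\tfrac14TM_i^{-1/\gamma}\Big\}.
\]
Since $\min(1,s)\le s^\theta$ for $\theta\in[0,1]$, we have $\alpha_i\le T^\beta/i^2$ and $\alpha_i'\le T^\gamma/i^2$. These bounds are attained up to constants when $M_i$ is of order $T^\beta$ and $T^\gamma$, respectively. So $B_T$ and $K_T$ are within a factor $O(\log^2T)$ of $T^\beta$ and $T^\gamma$. Lemma \ref{lem-value} and Theorems \ref{thm-two}, \ref{thm-ftl} and \ref{thm-weights} transfer these exponents to $R_T$ and $L_T$. For $(\beta,\gamma)=(0,0)$, use the same construction with a single block.

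\subsection{Proof of Lemma \ref{lem-rank}}

Let $\F$ be the unit ball of $\R^k$, with $k\ge2$. The opponent may play the losses $(v^\tr f-b)_+^2$ and $\lambda\norm{f-v}^2$, where $\norm v=1$, $b\in[0,1]$ and $\lambda\in[0,1/4]$. This game is Lipschitz. Each loss is the square of a convex function with values in $[0,1]$, so it is $\frac12$-exp-concave. For such losses, $R_n\le Ck\log(n+1)$ \cite{HAK}.

Let $T=2m$ and $\delta=m^{-2/(k-1)}/8$. By a volume argument, the unit ball of $\R^{k-1}$ contains $m$ points at pairwise distance at least $m^{-1/(k-1)}$. Lifting them to a hemisphere gives unit vectors $v_1,\ldots,v_m\in\R^k$ with $v_i^\tr v_j\le1-4\delta$ for $i\ne j$. Choose positive numbers $\lambda_i$ with sum at most $1/4$ that increase so quickly that
\[
\bar v_i=\frac{\sum_{j\le i}\lambda_jv_j}{\sum_{j\le i}\lambda_j}
\]
is within distance $\delta$ of $v_i$. The opponent plays $\lambda_i\norm{f-v_i}^2$ in round $2i-1$ and $(v_i^\tr f-1+2\delta)_+^2$ in round $2i$.

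The point $\bar v_i$ is the unique minimizer of the sum of the first $i$ quadratic losses, and the losses of the earlier even rounds vanish there. It is therefore the unique leader in round $2i$, where it pays at least $\delta^2$. The comparator $0$ pays at most $1/4$ in total. Hence
\[
L_{2m}\ge\tfrac1{64}m^{1-4/(k-1)}-\tfrac14.
\]
Since $L_T$ is nondecreasing, taking $k$ large proves the first claim.

For the second claim, take $k=1+\lceil\log_2m\rceil$ and restrict the opponent to the $T$ losses above. This game has rank at most $T$. It satisfies $L_T\ge T/2048-1/4$ and $R_{T^2}\le C\log^2T$. Letting $T\to\infty$ rules out the factor $d^{1-\epsilon}$.

\end{document}
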